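# A short proof of learning rates for least squares regularized regression with unbounded sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou obtained learning rates for least squares regularization in reproducing kernel Hilbert spaces when the outputs satisfy only a moment condition. We give a short proof of their theorem. It consists of one exponential moment estimate on a fixed ball and one rescaling of the normal equations. The only probability inequality required is Markov's, and no iteration, preliminary bound on the estimator or operator theory is used. The proof also removes the $\epsilon$-loss from their rate and lowers the power of the confidence factor to 3.

**Keywords:** Learning theory; Least squares regression; Reproducing kernel Hilbert space; Unbounded sampling; Covering number

## 1. Introduction

Let $X$ be a metric space, $Y=\mathbb R$, and $\rho$ a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The regression problem is to estimate
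$$f_\rho(x)=\int_Y y\,d\rho(y|x)$$
from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with law $\rho$. Errors are measured in the norm of $L^2_{\rho_X}$, written $\|\cdot\|_\rho$.

Fix a bounded, measurable, symmetric, positive semi-definite kernel $K$ on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. For $\lambda>0$ we study the estimator
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Much of the early analysis of (1.1), such as [10,15], assumes bounded outputs. Caponnetto and De Vito [2] allowed unbounded outputs when the target lies in $\mathcal H_K$. Wang and Zhou [14] treated targets outside $\mathcal H_K$ under the following condition, which admits Gaussian noise.

**Moment hypothesis.** For some $C,M>0$,
$$\int_Y|y|^\ell\,d\rho(y|x)\le C\,\ell!\,M^\ell\qquad\forall\,\ell\in\mathbb N,\ x\in X.\tag{1.2}$$

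Our purpose is to prove their main result [14, Theorem 2] by a short argument, under the same hypotheses and for every sample size and confidence level. For a smooth kernel the conclusion takes the following form.

**Theorem 1.** *Assume (1.2), and let $X=[0,1]^n$, $K\in C^\infty(X\times X)$ and $f_\rho\in\mathcal H_K$. Let $0<\epsilon<1$, $0<\delta<1$ and $\lambda=m^{\epsilon-1}$. With confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C_\epsilon\,m^{\epsilon-1}\Big(\log\frac4\delta\Big)^3,$$
*where $\widetilde C_\epsilon$ depends on neither $m$ nor $\delta$.*

This is a special case of Theorem 2 below.

## 2. Main result

Two quantities enter the general statement.

**Definition 1.** The *approximation error* is
$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.\tag{2.1}$$
We write $f_\lambda$ for the minimizer.

**Definition 2.** Let $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. The *covering number* $\mathcal N(B_1,\eta)$ is the least number of balls of radius $\eta$ that cover $B_1$ in the space of bounded measurable functions on $X$ with the uniform norm.

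The assumptions of [14] are that, for some $0<\beta\le1$ and $s,C_\beta,C_0>0$,
$$\mathcal D(\lambda)\le C_\beta\lambda^\beta\qquad\forall\lambda>0,\tag{2.2}$$
$$\log\mathcal N(B_1,\eta)\le C_0\eta^{-s}\qquad\forall\eta>0.\tag{2.3}$$
Put $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$. The reproducing property gives $\|f\|_\infty\le\kappa\|f\|_K$ for $f\in\mathcal H_K$.

**Theorem 2.** *Assume (1.2), (2.2) and (2.3). Let $m\ge1$, $0<\delta<1$ and $m^{-1/(s+1)}\le\lambda\le1$. With confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\,\lambda^\beta\Big(\log\frac4\delta\Big)^3,\tag{2.4}$$
*where $\widetilde C=16(C_\beta+M^2)\{96\kappa^2(C+1)(C_0+1)\}^3$. In particular, if $0<\epsilon<\frac{\beta}{s+1}$ and $\lambda=m^{\frac\epsilon\beta-\frac1{s+1}}$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\,m^{\epsilon-\frac\beta{s+1}}\Big(\log\frac4\delta\Big)^{\frac{\beta(1+\beta)}{(s+1)\epsilon}+2}.\tag{2.5}$$

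Bound (2.5) is [14, Theorem 2], now with a constant independent of $\epsilon$. Bound (2.4) also covers the endpoint $\epsilon=0$.

Earlier analyses of (1.1) fall into two families, which we compare with the present proof.

The first family uses uniform deviation bounds over sets of functions. The proof in [14] applies Bernstein's inequality three times: to the excess loss of $f_\lambda$, to $|y|$, and to the excess losses on a net of $B_R$. Starting from a rough bound on $\|f_{\mathbf z}\|_K$, it then reduces $R$ in a number of rounds of order $1/\epsilon$, by the iteration technique also used in [15]. These rounds cause the dependence on $\epsilon$ in (2.5). Guo and Zhou [4] improved the rates by means of $\ell^2$-empirical covering numbers.

The second family exploits the linearity of (1.1). Integral operator methods for unbounded outputs appear in [2,3,7,8]. Their capacity dependent versions [2,3,7] give sharper rates in $m$ under spectral assumptions. They rest on concentration inequalities for vectors and operators, and to apply them here one must also convert (2.2) and (2.3) into spectral conditions. The rates in [3] are stated for $m$ beyond a threshold depending on $\delta$. The bound in [7] on the squared error carries a fourth power of the logarithm, while the power in (2.5) can be less than 4. Mourtada and Rosasco [9] avoid concentration by exchangeability, but they bound only the expected error and assume $f_\rho\in\mathcal H_K$.

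Our proof belongs to the first family, and its ingredients have precedents. Moving the estimator along a segment towards a fixed function is van de Geer's convexity argument [11,12]. The closest use of this idea known to us is by Lecué and Mendelson [5, Section 2], who assume a small-ball condition and treat a quadratic process and a multiplier process separately. Deviation bounds with a quadratic offset are studied in [1,6]. Turning a net of a Lipschitz family into brackets is standard [13, Theorem 2.7.11], and the moment computation in Section 4 is the classical one behind Bernstein's inequality. Lemma 1 is a scalar form of an operator identity in [10].

The simplification comes from how these are combined. A single inequality, (4.1), controls the noise, the residual of $f_\lambda$ and the empirical norm together. Its empirical quadratic term is absorbed by the one in the normal equations. What remains bounds the $\mathcal H_K$-norm and the $L^2_{\rho_X}$-norm of $f_{\mathbf z}-f_\lambda$ at once. No deviation has to be small, so small $m$ and small $\delta$ need no separate treatment. Sections 3–5 prove Theorem 2 without using any of the results cited above.

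## 3. Error decomposition

For a function $\xi$ on $Z$ write $\mathbb E\xi=\int_Z\xi\,d\rho$ and $\mathbb E_{\mathbf z}\xi=\frac1m\sum_{i=1}^m\xi(x_i,y_i)$. Set
$$h=f_{\mathbf z}-f_\lambda .$$
By (2.1) and the triangle inequality,
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le2\mathcal D(\lambda)+2\|h\|_\rho^2.\tag{3.1}$$
We use the definition of $f_{\mathbf z}$ only through the following identity.

**Lemma 1.** *For every sample,*
$$\mathbb E_{\mathbf z}h^2+\lambda\|h\|_K^2=(\mathbb E_{\mathbf z}-\mathbb E)\big[(y-f_\lambda)h\big].\tag{3.2}$$

**Proof.** At their minimizers, the objectives in (1.1) and (2.1) have zero derivative in the direction $h$. Since $\mathbb E[f_\rho h]=\mathbb E[yh]$, this says
$$\lambda\langle f_{\mathbf z},h\rangle_K=\mathbb E_{\mathbf z}[(y-f_{\mathbf z})h],\qquad\lambda\langle f_\lambda,h\rangle_K=\mathbb E[(y-f_\lambda)h].$$
Subtract the two equations and substitute $f_{\mathbf z}=f_\lambda+h$. □

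## 4. Dealing with unboundedness on one ball

We estimate expressions like the right side of (3.2) on the fixed ball $B_{1/\kappa}\subseteq B_1$, whose elements satisfy $|g|\le1$. The unbounded discretization error is built into the finitely many random variables that we control, so it needs no probability estimate of its own.

**Lemma 2.** *Let $L\ge1$, and let $w$ be a measurable function on $Z$ with $\int_Ye^{|w(x,y)|}d\rho(y|x)\le L$ for all $x$. Let $0<\eta\le1$, $0<\delta<1$ and $N=\mathcal N(B_1,\eta)<\infty$. With confidence $1-\delta$, all $g\in B_{1/\kappa}$ satisfy*
$$(\mathbb E_{\mathbf z}-\mathbb E)[wg]\le\mathbb E_{\mathbf z}g^2-\frac12\mathbb Eg^2+\tau,\qquad\text{where}\quad\tau=32L\Big(\eta+\frac{\log(N/\delta)}m\Big).\tag{4.1}$$

**Proof.** Put $\xi_g=g(w-g)$, $W=|w|+2$ and $\theta=1/(32L)$. The claim is that $\mathbb E_{\mathbf z}\xi_g\le\mathbb E\xi_g+\frac12\mathbb Eg^2+\tau$.

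Take an $\eta$-net $g_1,\dots,g_N$ of $B_1$ and truncate its members at $\pm1$. They still form an $\eta$-net of $B_{1/\kappa}$. Let $U_j=\xi_{g_j}+\eta W$. Given $g\in B_{1/\kappa}$, choose $j$ with $\|g-g_j\|_\infty\le\eta$. Then $|\xi_g-\xi_{g_j}|=|g-g_j|\,|w-g-g_j|\le\eta W$, so
$$\xi_g\le U_j\le V_g:=\xi_g+2\eta W.\tag{4.2}$$

By independence, $\exp(m\theta\,\mathbb E_{\mathbf z}U_j)$ has mean $(\mathbb Ee^{\theta U_j})^m$, which is finite because $|U_j|\le2W$. By Markov's inequality, it exceeds $N/\delta$ times its mean with probability at most $\delta/N$. With confidence $1-\delta$ this happens for no $j$. Taking logarithms and using (4.2), we then have
$$\mathbb E_{\mathbf z}\xi_g\le\frac1\theta\log\mathbb Ee^{\theta V_g}+\frac{\log(N/\delta)}{m\theta}\qquad\forall g\in B_{1/\kappa}.\tag{4.3}$$

It remains to bound the exponential moment. From $|V_g|\le(|g|+2\eta)W\le3W$ we get $\frac12V_g^2\le(g^2+4\eta^2)W^2$ and $\theta|V_g|\le W/2$. Also $W/4\le e^{W/4-1}$, which gives $W^2e^{W/2}\le16e^{|w|}$. Taylor's bound $e^u\le1+u+\frac12u^2e^{|u|}$ therefore yields
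$$e^{\theta V_g}\le1+\theta V_g+16\theta^2(g^2+4\eta^2)e^{|w|}.$$
Integrate, first in $y$ and then in $x$. Using $\log u\le u-1$, $16L\theta=\frac12$ and $\mathbb EW\le2\mathbb Ee^{|w|}\le2L$, we find
$$\frac1\theta\log\mathbb Ee^{\theta V_g}\le\mathbb E\xi_g+2\eta\,\mathbb EW+\frac12\mathbb Eg^2+2\eta^2\le\mathbb E\xi_g+\frac12\mathbb Eg^2+6L\eta .$$
Inserting this in (4.3) proves the claim. □

## 5. Deriving error bounds by scaling

We now scale $h$ into $B_{1/\kappa}$ and compare the two lemmas.

**Proof of Theorem 2.** Let
$$A=\max\{2M,\kappa\|f_\lambda\|_K\},\qquad w(x,y)=\frac{y-f_\lambda(x)}A.$$
Neither depends on the sample. Since $|w|\le1+|y|/(2M)$, the exponential series and (1.2) give
$$\int_Ye^{|w|}d\rho(y|x)\le e\Big(1+C\sum_{\ell\ge1}2^{-\ell}\Big)\le3(C+1).$$
Apply Lemma 2 with $L=3(C+1)$ and $\eta=\lambda$, and fix a sample for which (4.1) holds for all $g\in B_{1/\kappa}$.

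Put $R=\max\{A,\kappa\|h\|_K\}$, so that $g=h/R$ lies in $B_{1/\kappa}$. By (3.2) and (4.1),
$$\mathbb E_{\mathbf z}h^2+\lambda\|h\|_K^2=AR\,(\mathbb E_{\mathbf z}-\mathbb E)[wg]\le\frac AR\,\mathbb E_{\mathbf z}h^2-\frac A{2R}\|h\|_\rho^2+AR\tau .$$
Because $A\le R$, the empirical term on the left absorbs the one on the right. Thus
$$\frac A{2R}\|h\|_\rho^2+\lambda\|h\|_K^2\le AR\tau.\tag{5.1}$$

If $R>A$, then $\|h\|_K=R/\kappa$, and the second term of (5.1) gives $R\le\kappa^2A\tau/\lambda$. The same bound holds if $R=A$, since $\kappa\ge1$ and $\tau\ge\lambda$. The first term of (5.1) now gives
$$\|h\|_\rho^2\le2\tau R^2\le2\kappa^4\,\lambda A^2\,(\tau/\lambda)^3.\tag{5.2}$$

We insert the hypotheses. By (2.1), (2.2) and $\lambda\le1$,
$$\lambda A^2\le4M^2\lambda+\kappa^2\mathcal D(\lambda)\le\kappa^2(4M^2+C_\beta)\lambda^\beta .$$
The range of $\lambda$ gives $m\lambda\ge\lambda^{-s}\ge1$. Hence, by (2.3),
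$$\frac\tau\lambda\le96(C+1)\Big(1+\frac{C_0\lambda^{-s}+\log(1/\delta)}{m\lambda}\Big)\le96(C+1)(C_0+1)\log\frac4\delta .$$
Combining these bounds with (5.2) and (3.1), we obtain
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le2C_\beta\lambda^\beta+(16M^2+4C_\beta)\{96\kappa^2(C+1)(C_0+1)\}^3\lambda^\beta\Big(\log\frac4\delta\Big)^3.$$
As $\log(4/\delta)>1$, this implies (2.4).

Finally, let $0<\epsilon<\frac\beta{s+1}$ and $\lambda=m^{\frac\epsilon\beta-\frac1{s+1}}$. Then $m^{-1/(s+1)}\le\lambda\le1$ and $\lambda^\beta=m^{\epsilon-\frac\beta{s+1}}$. Moreover $\frac{\beta(1+\beta)}{(s+1)\epsilon}+2>3$. So (2.4) implies (2.5). □

**Proof of Theorem 1.** Taking $f=f_\rho$ in (2.1) gives (2.2) with $\beta=1$. For a $C^\infty$ kernel on $[0,1]^n$, condition (2.3) holds for every $s>0$, with $C_0$ depending on $s$ [16]. Choose $s=\epsilon/(1-\epsilon)$, so that $m^{-1/(s+1)}=m^{\epsilon-1}$, and apply (2.4). □

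As in the derivation of [14, Theorem 1], the domain and the smoothness of $K$ enter only through (2.3). Theorem 1 therefore holds for any $X$ and $K$ that satisfy (2.3) for every $s>0$.
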